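# On the Memory Needed for Common Randomness over Receiver-Decomposable Two-way Channels

Claude

*Autonomous unpublished manuscript*

## I. Abstract

Two terminals without external randomness generate common randomness (CR) over a finite receiver-decomposable (RD) two-way channel. We ask how much they can generate in $n$ uses if each chooses its inputs with only $b$ bits of memory. The final maps from received sequences to the key remain unrestricted. Assume that all transition probabilities are positive and that each terminal can influence the output of the other. For $\log\log n\ll b\ll\log n$ and every fixed error tolerance in $(0,1)$, we show that the longest key has $(L+o(1))\,nb/\ln n$ bits, where $L$ is an explicit single-letter maximum of relative entropies. The outer bound also holds for smaller $b$, with $b+O(1)$ in place of $b$. Hence finite-state schemes, the kind used in Hajizadeh's examples, have rate zero on these channels. We also show that $\log_2 n+O(\log\log n)$ bits suffice for every rate below the CR capacity. The memory needed for a fixed positive rate below capacity is therefore of order exactly $\log n$.

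## II. Introduction

CR capacity goes back to Ahlswede and Csiszár [1]. Venkatesan and Anantharam [2] determined it for two independent channels in opposite directions, and Ahmadi and Safavi-Naini [3] gave bounds for general two-way channels. Hajizadeh [4] proved an outer bound for RD channels and gave several schemes. Those schemes are finite-state machines that send received bits back, and each relies on a noiseless mode of the channel. This paper determines how far schemes with little memory can be improved when there is no such mode.

Limited storage has been studied for randomness conversion at one terminal [5], [6] and for the simulation of interactive protocols [7]. It is classical that a one-way trellis code needs constraint length of order $\log n$ to deliver a prescribed message of length proportional to $n$ [8]. In our problem the terminals may interact, discard doubtful data, and agree on any function of what they receive. We know of no earlier memory lower bound for this problem.

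Consider the binary family of [4]. Alice hears Bob through a $BSC(p_1)$ when she sends $0$ and through a $BSC(p_2)$ when she sends $1$. Bob's input selects between $BSC(q_1)$ and $BSC(q_2)$ in the same way. Put $\Delta(p)=(1-2p)\ln\frac{1-p}{p}$, and compare three cases.

i. $p_1=q_1=0$ and $p_2=q_2=1/2$. The best scheme in [4] has rate $2/3$. Two bits of memory give rate $1$, which is optimal because the outputs are binary. Both terminals first send $1$ and obtain a fair bit. In each later pair of steps, a terminal sends its bit and then the complement, a device related to Hagelbarger's code [9]. It sends $0$ once, and so learns the other terminal's bit. It sends $1$ once, and so obtains a fresh bit for the next pair of steps.

ii. $p_1=q_1=p\in(0,1/2)$ and $p_2=q_2=1/2$. However small $p$ is, every finite-state scheme now has rate zero. For $\log\log n\ll b\ll\log n$, the longest key has $\big(\tfrac23\Delta(p)+o(1)\big)nb/\ln n$ bits.

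iii. $p_1=p_2=p$ and $q_1=q_2=q$, both in $(0,1/2)$. This is the setting of [2]. The same law holds with the constant $\tfrac12(\Delta(p)+\Delta(q))$.

Cases ii and iii are instances of Theorem 4. The method of [4] cannot detect this loss. It bounds the key by $I(Y_1^n;Y_2^n)$, and one bit of memory already makes this quantity linear in $n$.

Our outer bound instead splices two independent executions of the strategy. A terminal can be moved from one execution to the other whenever its two states coincide. Moving Alice and Bob alternately requires only one state to coincide at each cut. This saves a factor of two and gives the exact constant.

Several ingredients are borrowed. Splicing at equal states is the crossing-sequence method [10]. Averaging over pairs follows the zero-rate converse of [11], and the conditioning in Section IV-A is the wringing, or correlation rounding, argument [12], [13]. The reduction to one stage combines a change of measure [14] with a chain-rule argument as in [15], in the spirit of Gács and Körner [16]. The schemes use erasures and a confirmation phase, as in [17], [18].

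## III. Definition

Entropies and divergences are in nats. Memory, key lengths and rates are in bits, and $\log=\log_2$. Write $x=(x_1,x_2)\in\mathcal X=\mathcal X_1\times\mathcal X_2$ and $\mathcal Y=\mathcal Y_1\times\mathcal Y_2$. All alphabets are finite.

**Definition 1.** An *RD channel* is a memoryless two-way channel with transition law $W_1(y_1|x)\,W_2(y_2|x)$. It is *positive* if all entries of $W_1$ and $W_2$ are positive. It is *two-sided* if $W_1$ depends on $x_2$ for some $x_1$, and $W_2$ depends on $x_1$ for some $x_2$.

Alice is terminal 1 and Bob is terminal 2. As in [4], their inputs are deterministic functions of their past outputs. After $n$ steps they compute $\Phi(Y_1^n)$ and $\Psi(Y_2^n)$ in $[1:K]\cup\{e\}$. This is an $(n,K,\lambda)$ *strategy* if

$$
\frac{1-\lambda}{K}\le \Pr\{\Phi=\Psi=l\}\le\frac{1+\lambda}{K},\qquad l=1,\dots,K. \tag{1}
$$

The CR capacity $C_{\rm CR}$ is the supremum of $\liminf \frac1n\log K_n$ over sequences of strategies with $\lambda_n\to0$.

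**Definition 2.** A strategy has *memory $b$* if terminal $i$ has a state $S_{i,t}\in\{0,1\}^b$, with $S_{i,0}$ fixed, such that

$$
X_{i,t}=f_{i,t}(S_{i,t-1}),\qquad S_{i,t}=g_{i,t}(S_{i,t-1},Y_{i,t}).
$$

Let $K^*(n,b,\lambda)$ be the largest $K$ for which an $(n,K,\lambda)$ strategy with memory $b$ exists.

The maps $f_{i,t}$ and $g_{i,t}$ are arbitrary and may depend on $n$ and on the time $t$. The maps $\Phi$ and $\Psi$ see the whole received sequences.

For a positive channel define

$$
d(x,x')=D\big(W_1(\cdot|x_1,x_2)\,\big\|\,W_1(\cdot|x_1,x_2')\big)+D\big(W_2(\cdot|x_1',x_2')\,\big\|\,W_2(\cdot|x_1,x_2')\big)
$$

and

$$
L=\max_{p(x_1,x_2)}\ \sum_{x,x'}p(x)p(x')\,d(x,x'). \tag{2}
$$

Suppose Alice believes that the input pair is $x$ and Bob believes that it is $x'$. The actual pair is then $(x_1,x_2')$, and $d(x,x')$ is the exponent of the probability that both see what they expect. If the channel is two-sided, then $L>0$.

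Fix $\Gamma\ge1$ such that $\big|\ln\frac{W_i(y|x)}{W_i(y|x')}\big|\le\Gamma$ for all arguments. Then $0\le d\le2\Gamma$. We write $\mathrm{TV}$ for total variation distance.

## IV. Outer Bound

Let the channel be positive. Fix $\delta>0$ and an even integer $M\ge2$, and put

$$
\kappa=\min\Big\{\frac\delta2,\frac{\delta^2}{32\Gamma^2}\Big\},\qquad m=\Big\lfloor\frac{\ln n}{L+6\delta}\Big\rfloor .
$$

Consider an $(n,K,\lambda)$ strategy with $\lambda<1$ whose memory satisfies

$$
2^{Mb}\le e^{\kappa m/4}. \tag{3}
$$

Constants below depend only on the channel, $\delta$ and $M$. The meaning of "large $n$" may also depend on $\lambda$, but never on the strategy.

Divide time into $J=\lceil n/(Mm)\rceil$ *stages*, each consisting of $M$ *blocks* of $m$ steps. Pad the last stage with steps that the keys ignore.

In parts A–C, fix one stage and the two states at its beginning. A *run* $r=(u,v)$ consists of Alice's outputs $u$ and Bob's outputs $v$ during the stage. We call $u$ and $v$ their *views*. Each view determines the states and inputs of its terminal, and the run has probability

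$$
P(r)=\prod_{t}W_1(y_{1,t}|x_t)\,W_2(y_{2,t}|x_t).
$$

Fix also a pair of final states, and let $\mathcal R$ be the set of runs that end in this pair. The *signature* of a run in $\mathcal R$ lists Bob's states after blocks $1,3,\dots,M-1$ and Alice's states after blocks $2,4,\dots,M-2$. There are at most $2^{(M-1)b}$ signatures.

### A. The distance between two independent runs

For runs $r,r'$ with inputs $x_t,x_t'$, let $d_i$ be the sum over block $i$ of $d(x_t,x_t')$ if $i$ is odd, and of $d(x_t',x_t)$ if $i$ is even. If the runs are independent with a common law, then $\mathbb E\,d_i\le mL$ by (2). We now condition so that all the $d_i$ concentrate.

Let $G$ be a nonempty set of runs, and draw a run from $P(\cdot|G)$. Let $t,t_1,t_2,\dots$ be independent uniform times in the stage. The averages over these times of $H(X_t|X_{t_1},\dots,X_{t_j})$ are nonincreasing in $j$ and lie in $[0,\ln|\mathcal X|]$. So for any integer $k\ge1$ there are $j<k$ and fixed times $t_1,\dots,t_j$ with

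$$
\frac1{(Mm)^2}\sum_{s,t}I(X_s;X_t\,|\,X_{t_1},\dots,X_{t_j})\le\frac{\ln|\mathcal X|}{k}.
$$

By Markov's inequality, some value of $(X_{t_1},\dots,X_{t_j})$ has probability at least $\theta\triangleq\frac12|\mathcal X|^{-k}$ and gives an average mutual information of at most $2\ln|\mathcal X|/k$. Let $G'\subseteq G$ be the set of runs with this value.

Under $P(\cdot|G')$, let $\tau_{st}$ be the TV distance between the law of $(X_s,X_t)$ and the product of its marginals. By Pinsker's and Jensen's inequalities, the average of the $\tau_{st}$ is at most $\sqrt{\ln|\mathcal X|/k}$. For two independent runs from $P(\cdot|G')$, the covariance of $d(X_s,X_s')$ and $d(X_t,X_t')$ is at most $(2\Gamma)^2\cdot2\tau_{st}$. Hence

$$
\operatorname{Var}d_i\le 8\Gamma^2M^2m^2\sqrt{\ln|\mathcal X|/k}.
$$

Fix $k$ so that $8\Gamma^2M^3\delta^{-2}\sqrt{\ln|\mathcal X|/k}\le1/4$. Then $\theta$ is a constant. By Chebyshev's inequality, every nonempty $G$ has a subset $G'$ with $P(G')\ge\theta P(G)$ such that two independent runs from $P(\cdot|G')$ satisfy

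$$
\Pr\{d_i\le m(L+\delta)\text{ for all }i\}\ge 3/4. \tag{4}
$$

### B. Splicing the two runs

Let $G\subseteq\mathcal R$ be a set of runs with one common signature, and let $F\subseteq\mathcal R$. Assume that

$$
P(G)\ge e^{-\kappa m},\qquad P(F)\le e^{-(L+4\delta)m}. \tag{5}
$$

Regard $\mathcal R\setminus F$ as the edge set of a bipartite graph on the views of Alice and Bob. We show that a constant fraction of $G$ lies near one vertex of this graph.

Take $r=(u,v)$ and $r'=(u',v')$ in $G$. For even $i$, let $u^{(i)}$ consist of the first $i$ blocks of $u'$ followed by the remaining blocks of $u$. For odd $i$, define $v^{(i)}$ from $v'$ and $v$ in the same way. Consider the sequence

$$
u=u^{(0)},\ v^{(1)},\ u^{(2)},\ \dots,\ v^{(M-1)},\ u^{(M)}=u'. \tag{6}
$$

Let $h_i$ be the run formed by the two views with superscripts $i-1$ and $i$. Each view is spliced at a time when its terminal has the same state in $r$ and $r'$. So $h_i\in\mathcal R$, and $h_i$ has the inputs and outputs of $r'$ before block $i$ and those of $r$ after block $i$.

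Let $i$ be odd. During block $i$ of $h_i$, Alice follows $r$ and Bob follows $r'$, so the input pair is $(x_{1,t},x_{2,t}')$. For any two runs define

$$
c_i=\sum_{t\in\text{block }i}\left[\ln\frac{W_1(y_{1,t}|x_{1,t},x_{2,t})}{W_1(y_{1,t}|x_{1,t},x_{2,t}')}+\ln\frac{W_2(y_{2,t}'|x_{1,t}',x_{2,t}')}{W_2(y_{2,t}'|x_{1,t},x_{2,t}')}\right].
$$

For $r,r'\in G$, the RD factorization gives $P(r)P(r')e^{-c_i}=P(h_i)\,\Pi$, where

$$
\Pi=\prod_{t\text{ before}}W_1(y_{1,t}|x_t)W_2(y_{2,t}|x_t)\prod_{t\in\text{block }i}W_1(y_{1,t}'|x_t')W_2(y_{2,t}|x_t)\prod_{t\text{ after}}W_1(y_{1,t}'|x_t')W_2(y_{2,t}'|x_t').
$$

Thus $\Pi$ is the product of the transition probabilities of exactly those output symbols of $r$ and $r'$ that $h_i$ does not use. Fix the used symbols and sum $\Pi$ over all values of the unused ones, starting with the latest. Every input depends only on earlier symbols, so the sum is $1$. Therefore, for each run $h$,

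$$
\sum_{r,r'\in G:\ h_i=h}P(r)P(r')\,e^{-c_i}\le P(h). \tag{7}
$$

For even $i$, exchange the roles of $r$ and $r'$ within block $i$, both in $c_i$ and in $\Pi$. The same argument gives (7).

Now draw $r,r'$ independently from $P(\cdot|G')$, with $G'$ from part A. Their joint law is at most $\theta^{-2}e^{2\kappa m}$ times $P\times P$. Hence

$$
\begin{aligned}
\Pr\{h_i\in F,\ c_i\le m(L+2\delta)\}&\overset{(a)}{\le}\theta^{-2}e^{2\kappa m}e^{(L+2\delta)m}P(F)\le\theta^{-2}e^{-\delta m},\\
\Pr\{c_i>d_i+\delta m\}&\overset{(b)}{\le}\theta^{-2}e^{2\kappa m}e^{-\delta^2m/(8\Gamma^2)}\le\theta^{-2}e^{-2\kappa m}.
\end{aligned}
$$

Here $(a)$ follows from (7). Step $(b)$ is the Azuma–Hoeffding inequality under $P\times P$. Indeed, each summand of $c_i$ lies in $[-2\Gamma,2\Gamma]$, and its mean given both pasts is the corresponding summand of $d_i$.

Together with (4), these bounds show that for large $n$, with probability at least $1/2$, no $h_i$ lies in $F$. Then (6) is a walk of length $M$ in the graph. Fixing the best $r'$, we conclude that under (5) there is a view $u^*$ of Alice with

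$$
P\{(u,v)\in G:\ u\text{ is within graph distance }M\text{ of }u^*\}\ge\tfrac\theta2P(G). \tag{8}
$$

### C. The key information in one stage

Assume $P(\mathcal R)\ge e^{-\kappa m/2}$, and put $\mu=P(\cdot|\mathcal R)$. Let $\nu$ be any law of a triple $(Z,U,V)$ with $Z$ finite-valued and $(U,V)\in\mathcal R$. Assume that

$$
\gamma\triangleq D(\nu_{UV}\|\mu)+I(Z;U|V)+I(Z;V|U)\le e^{-(L+5\delta)m}. \tag{9}
$$

We bound $I(Z;U,V)$ under $\nu$.

Let $\phi(u)$ and $\psi(v)$ be the conditional laws of $Z$ given $U=u$ and given $V=v$, chosen arbitrarily where undefined. Put

$$
F=\{(u,v)\in\mathcal R:\ \mathrm{TV}(\phi(u),\psi(v))>1/m\}.
$$

Compare both $\phi(U)$ and $\psi(V)$ with $\nu(\cdot|U,V)$. Pinsker's inequality gives $\mathbb E_\nu\mathrm{TV}(\phi(U),\psi(V))^2\le\gamma$, so $\nu(F)\le m^2\gamma$. Also $\sum(\sqrt\mu-\sqrt{\nu_{UV}})^2\le D(\nu_{UV}\|\mu)$, so $\sqrt{\mu(F)}\le\sqrt{\nu(F)}+\sqrt\gamma$. Thus, for large $n$,

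$$
P(F)\le\mu(F)\le(m+1)^2\gamma\le e^{-(L+4\delta)m}.
$$

Split $\mathcal R$ into classes by signature. In each class, apply (8) to the runs not yet removed, and remove the set in (8) as a *cell*. Stop when the remainder has $P$-probability below $e^{-\kappa m}$. Each class yields at most $1+2\kappa m/\theta$ cells. On a cell with center $u^*$, the triangle inequality gives $\mathrm{TV}(\phi(u),\phi(u^*))\le M/m$. By (3), the remainders have total $\mu$-probability at most $2^{(M-1)b}e^{-\kappa m/2}\le e^{-\kappa m/4}$.

Let $\iota$ be the number of the cell of $(U,V)$ within its class, with $\iota=0$ on the remainders. Then $\mu\{\iota>i\}\le(1-\theta/2)^i$, so $\mathbb E_\mu\iota\le2/\theta$. Since $\mathrm{TV}(\nu_{UV},\mu)\le\sqrt\gamma$ and $\iota=O(m)$, we have $\mathbb E_\nu\iota\le2/\theta+1$ for large $n$. Comparison with the distribution $2^{-i-1}$ gives $H(\iota)\le(1+\mathbb E_\nu\iota)\ln2$. So the pair $\Xi=(\text{signature},\iota)$ satisfies

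$$
H(\Xi)\le(M-1)b\ln2+O(1).
$$

Given $(U,V)$, couple $Z$ optimally with a variable $Z'$ whose law is $\phi(u^*)$ for the center of the cell. On the remainders use any fixed law. Then $Z'$ is independent of $(U,V)$ given $\Xi$. Moreover,

$$
\Pr\{Z\ne Z'\}\le\sqrt\gamma+\frac Mm+\big(e^{-\kappa m/4}+\sqrt\gamma\big)\le\frac{M+1}{m}.
$$

The first term bounds the mean distance from $\nu(\cdot|U,V)$ to $\phi(U)$, and the term in parentheses bounds the probability of the remainders. Apply the chain rule to $(\Xi,Z',\mathbf 1\{Z\ne Z'\},Z)$, in this order. It gives

$$
\begin{aligned}
I(Z;U,V)&\le H(\Xi)+0+\ln2+\Pr\{Z\ne Z'\}\,Mm\ln|\mathcal Y|\\
&\le(M-1)b\ln2+O(1).
\end{aligned}\tag{10}
$$

### D. Summing over the stages

Let $P$ now be the law of the whole execution. Let $Q$ be $P$ conditioned on $\{\Phi=\Psi\ne e\}$, and put $Z=\Phi$. By (1),

$$
D(Q\|P)\le\Lambda\triangleq\ln\frac1{1-\lambda},\qquad H_Q(Z)\ge\ln K-\ln\frac{1+\lambda}{1-\lambda}.
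$$

All information quantities below are under $Q$.

Let $(U_j,V_j)$ be the run in stage $j$, and let $T$ list both states at the ends of all stages. Under $P$, given $T$, the runs are independent. The $j$th has the law $\mu_j=P_j(\cdot|\mathcal R_j)$ of part C, where $P_j$ and $\mathcal R_j$ are determined by the boundary states of stage $j$. With $\Omega_j=(T,U^{j-1},V^{j-1})$,

$$
H(Z)\le 2Jb\ln2+\sum_{j=1}^JI(Z;U_j,V_j|\Omega_j). \tag{11}
$$

For each value of $\Omega_j$, let $\gamma_j$ be the quantity in (9) for the conditional law of $(Z,U_j,V_j)$ under $Q$. By the chain rule, the expected divergence terms sum to at most $\Lambda$. Next,

$$
\begin{aligned}
\sum_jI(Z;V_j|U_j,\Omega_j)&\overset{(a)}{\le}\sum_jH(V_j|U_j,\Omega_j)-H(V^J|U^J,T)\\
&\overset{(b)}{\le}\mathbb E_Q\ln\frac{Q(V^J|U^J,T)}{\prod_j\mu_j(V_j|U_j)}\ \overset{(c)}{\le}\ \Lambda .
\end{aligned}
$$

Here $(a)$ holds because $Z$ is a function of $U^J$. Step $(b)$ bounds each entropy by a cross entropy. Step $(c)$ holds because the denominator is $P(V^J|U^J,T)$.

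Under $Q$, $Z$ is also a function of $V^J$, so the same bound holds with $U$ and $V$ exchanged. Hence $\sum_j\mathbb E_Q\gamma_j\le3\Lambda$.

Call stage $j$ *exceptional* if $\gamma_j>e^{-(L+5\delta)m}$ or $P_j(\mathcal R_j)<e^{-\kappa m/2}$. The expected number of stages of the first kind is at most $3\Lambda e^{(L+5\delta)m}\le3\Lambda ne^{-\delta m}$. For each $j$, the second event has $P$-probability at most $4^be^{-\kappa m/2}\le e^{-\kappa m/4}$, and its $Q$-probability is at most $1/(1-\lambda)$ times as large.

An exceptional stage contributes at most $Mm\ln|\mathcal Y|$ to (11). Since $n\le JMm$, all exceptional stages together contribute $o(J)$. Every other stage obeys (10). Therefore

$$
\log K\le J\big[(M+1)b+O(1)\big]\le(1+o(1))\,(L+6\delta)\frac{M+1}{M}\cdot\frac{n}{\ln n}\,\big(b+O(1)\big).
$$

Given $\epsilon>0$, choose $\delta$ and $M$ with $(L+6\delta)(1+1/M)<L+\epsilon$. For large $n$, condition (3) holds whenever $b\le\eta\ln n$, where $\eta=\kappa/(4M(L+6\delta))$. This proves the following.

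**Theorem 3.** *For every positive RD channel and every $\epsilon>0$ there are $\eta,c>0$ such that, for every $\lambda\in(0,1)$, all large $n$ and all $b\le\eta\ln n$,*

$$
\log K^*(n,b,\lambda)\le(L+\epsilon)\,\frac{n}{\ln n}\,(b+c).
$$

Since $\lambda$ is arbitrary, this is a strong outer bound. In particular, every sequence of strategies with $b=o(\log n)$ and $\lambda$ bounded away from $1$ has rate zero.

## V. Constructive Schemes

Let the channel be two-sided. Fixing the receiver's input suitably gives a channel of positive capacity in either direction. We use three standard facts [19].

- Such a channel carries $j$ bits in $O(j)$ steps with error probability at most $2^{-j}$.
- It carries one bit in $O(\ln n)$ steps with error probability at most $n^{-2}$. The sender repeats a letter, and the receiver counts the occurrences of one output letter.
- For a finite i.i.d. source, Slepian–Wolf coding at any rate above the conditional entropy has exponentially small error probability.

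### A. From agreeing frames to a uniform key

Suppose the $n$ steps contain $J\to\infty$ independent, identically distributed *frames*. From frame $j$, Alice computes $\xi_j$ and Bob computes $\hat\xi_j$, both in an alphabet of size $A\ge2$ that may depend on $n$. Suppose $\Pr\{\xi^J\ne\hat\xi^J\}\to0$. Fix $\delta>0$ and $\lambda\in(0,1)$ with $H(\xi_1)\ge\delta\ln A$, and put

$$
K=\big\lceil\exp\big(J[H(\xi_1)-\delta\ln A]\big)\big\rceil. \tag{12}
$$

The variance of $-\ln P(\xi_1)$ is $O(\ln^2A)$. So by Chebyshev's inequality, the words $w$ with $\Pr\{\xi^J=w\}>\lambda/(4K)$ have vanishing total probability. By Markov's inequality, so do the words with $\Pr\{\hat\xi^J\ne w\,|\,\xi^J=w\}>\lambda/2$.

For large $n$, the other words have total probability at least $1-\lambda/4$. Fill $K$ bins with them greedily, closing a bin when its probability reaches $(1-\lambda/2)/K$. No bin exceeds $(1-\lambda/4)/K$, so all $K$ bins can be filled.

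Each terminal outputs the bin of its word, or $e$ if the word is in no bin. Then

$$
\frac{(1-\lambda/2)^2}{K}\le\Pr\{\Phi=\Psi=l\}\le\frac1K,
$$

which implies (1). Only $\Phi$ and $\Psi$ are involved, so the memory of the strategy is unchanged.

### B. A scheme that meets the outer bound

Let the channel also be positive, and fix $0<\delta<\min\{1/4,\ L/(6\Gamma)\}$. Choose a constant $\ell\ge(2\ln2)/\delta$ large enough for the following. For each $i$ and $x$ there is a set $\mathcal T_i(x)\subseteq\mathcal Y_i^\ell$ with

$$
W_i^\ell(\mathcal T_i(x)|x)\ge1-\frac\delta2,\qquad W_i^\ell(\mathcal T_i(x)|\tilde x)\le e^{-\ell[D(W_i(\cdot|x)\|W_i(\cdot|\tilde x))-\delta]}\quad\text{for all }\tilde x. \tag{13}
$$

Here $W_i^\ell$ is the output law when the input pair is repeated $\ell$ times. It suffices to take the words whose log-likelihood ratio against each $\tilde x$ is at least its mean minus $\ell\delta$.

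Put

$$
N=\Big\lceil\frac{\ln n}{\ell(L-6\Gamma\delta)}\Big\rceil,
$$

and let $1\le k\le\eta\ln n$ for a small constant $\eta$. For each $w\in\{0,1\}^k$, draw a codeword $x_1(w),\dots,x_N(w)\in\mathcal X$ i.i.d. from the maximizer in (2). For small $\eta$ we have $4^ke^{-N\delta^2/(2\Gamma^2)}<1$. By Hoeffding's inequality, some codebook therefore satisfies

$$
\sum_{s=1}^Nd(x_s(w),x_s(w'))\ge N(L-\delta)\qquad\text{for all }w\ne w'. \tag{14}
$$

A *round* has three parts.

1. Both terminals send fixed letters. Alice maps her outputs to bits by a nonconstant map and adds them modulo 2 in groups of constant size. She obtains a word $w$ of $k$ independent bits, each of entropy at least $(1-\delta)\ln2$.

2. Alice sends $w$ in coded pieces of $\lceil2\log\ln n\rceil$ bits. Bob decodes each piece as it arrives and stores the result $w'$. We have $\Pr\{w'\ne w\}\le k/\ln^2n\to0$.

3. For $s=1,\dots,N$, Alice sends her component of $x_s(w)$, and Bob sends his component of $x_s(w')$, each $\ell$ times. Alice counts the indices $s$ at which her outputs fall outside $\mathcal T_1(x_s(w))$. Bob does the same with $\mathcal T_2(x_s(w'))$. A terminal raises a flag if its count exceeds $\delta N$.

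The first two parts take $O(k+\ln\ln n)$ steps, which is at most $\delta\ell N$ for small $\eta$ and large $n$. If $w=w'$, a flag is raised with probability at most $2e^{-\delta^2N/2}$.

Suppose $w\ne w'$. Given the two words, all outputs in part 3 are independent, by the RD property. There are at most $4^N$ choices for the two sets of counted indices. If no flag is raised, these sets contain at most $2\delta N$ indices together, and each index removes at most $\Gamma$ from the sum in (14). So (13) gives

$$
\Pr\{\text{no flag}\mid w,w'\}\le4^Ne^{-\ell N(L-\delta-2\Gamma\delta-2\delta)}\le e^{-\ell N(L-6\Gamma\delta)}\le\frac1n. \tag{15}
$$

A frame consists of $B$ rounds, after which each terminal tells the other whether it raised a flag in any of them. Each report takes $O(\ln n)$ steps and has error probability at most $n^{-2}$. Choose the constant $B$ so large that the frame has length at most $(1+2\delta)B\ell N$. The states are reset between frames.

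A terminal's value for the frame is an erasure if it raised a flag or was told of one. Otherwise it is the list of its $B$ words. There are $O(n/\ln n)$ rounds in all, so by (15) the two sequences of frame values agree with probability tending to one. The erasure probability of a frame tends to zero, and hence

$$
H(\xi_1)\ge(1-\delta-o(1))\,Bk\ln2,\qquad A=2^{Bk}+1.
$$

Substituting in (12) gives

$$
\log K\ge(1-O(\delta))\,(L-6\Gamma\delta)\,\frac{nk}{\ln n}.
$$

Each terminal stores one $k$-bit word. Its buffer, counter, flag and position in the frame take $O(\ln\ln n)$ further bits, so the scheme needs no external clock. Take $k=b-\lceil c'\ln\ln n\rceil$ for a suitable constant $c'$, and take $\delta$ small. If $k<1$, the lower bound below is trivial. Together with Theorem 3, we obtain the main result.

**Theorem 4.** *For every positive two-sided RD channel and every $\epsilon\in(0,L)$ there are $\eta,c>0$ such that, for every $\lambda\in(0,1)$, all large $n$ and all $b\le\eta\ln n$,*

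$$
(L-\epsilon)\frac{n}{\ln n}\,(b-c\ln\ln n)\ \le\ \log K^*(n,b,\lambda)\ \le\ (L+\epsilon)\frac{n}{\ln n}\,(b+c).
$$

*In particular, if $b/\ln\ln n\to\infty$ and $b/\ln n\to0$, then*

$$
\log K^*(n,b,\lambda)=(L+o(1))\,\frac{nb}{\ln n}.
$$

The order $nb/\ln n$ is also correct for smaller $b\ge1$. Alice can fill her $b$ bits as in part 1 and send them by a code of length $O(\ln n)$ with error probability at most $n^{-2}$, leaving the decoding to $\Psi$.

### C. Enough memory for the full capacity

Positivity is not needed here. Fix $0<R<R'<C_{\rm CR}$. Take an $(n_0,K_0,\lambda_0)$ strategy with rate close to $C_{\rm CR}$, with $n_0$ large and $\lambda_0$ small. Its outputs satisfy

$$
H(\Phi)\ge(1-\lambda_0)\ln\frac{K_0}{1+\lambda_0},\qquad H(\Phi|\Psi)=O(1+\lambda_0n_0),
$$

by (1) and Fano's inequality.

Repeat this strategy $j$ times. Alice then sends a Slepian–Wolf index of her $j$ outputs, which takes $O(j(1+\lambda_0n_0))$ steps. The result is a procedure of length $O(j)$ that gives Alice a word with at least $R'$ bits of entropy per step. It gives Bob the same word except with probability $e^{-\Omega(j)}$. With $j=\Theta(\ln\ln n)$, this probability is at most $\ln^{-4}n$, and each terminal can store its entire view of the procedure in $O(\ln\ln n)$ bits.

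A frame consists of $\lceil\ln^3n\rceil$ such procedures, with words $w_i$ at Alice and $w_i'$ at Bob. Alice accumulates the checksum $\sum_i\chi_i(w_i)$ in $\mathbb F_2^{\lceil\log n\rceil}$, and Bob accumulates $\sum_i\chi_i(w_i')$. For independent uniformly random maps $\chi_i$, two different lists have the same checksum with probability at most $1/n$. The words do not depend on these maps. We can therefore fix maps for which the probability of different lists with equal checksums is at most $1/n$.

Alice sends her checksum one bit at a time, each with error probability at most $n^{-2}$. Bob compares the bits as they arrive and returns a one-bit verdict with the same reliability. This takes $O(\ln^2n)$ steps, a vanishing fraction of the frame.

A frame with a negative verdict is erased, which happens with probability $o(1)$. There are $o(n)$ frames, so all frame values agree with probability tending to one. Part A, with $\delta$ small, now gives rate $R$ for every $\lambda$. Apart from the checksum, each terminal uses $O(\ln\ln n)$ bits. Combining this with Theorem 3 yields the last result.

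**Theorem 5.** *On every two-sided RD channel, each rate $0<R<C_{\rm CR}$ is achievable with memory $\log n+O(\log\log n)$. If the channel is also positive, then for each $\lambda\in(0,1)$ the least memory of an $(n,K,\lambda)$ strategy with $K\ge2^{nR}$ is $\Theta(\log n)$.*

Theorem 4 gives the constant in this $\Theta(\log n)$ to first order as $R\to0$: the least memory is about $(R/L)\ln n$. We do not determine the constant at larger rates, nor the value of $C_{\rm CR}$ itself.

### D. Comparison with the decoupled setting

In the setting of Venkatesan and Anantharam, $W_1$ depends only on $x_2$ and $W_2$ only on $x_1$. The maximum in (2) then separates:

$$
L=L_1+L_2,\qquad L_i=\max_p\sum_{a,a'}p(a)p(a')\,D\big(W_i(\cdot|a)\,\|\,W_i(\cdot|a')\big).
$$

Expressions of this form are familiar from erasure decoding at rate zero [17]. A $BSC(p)$ gives $\Delta(p)/2$, which proves case iii of the Introduction. The capacity formula of [2] is limited by the noise entropies, but no such limit appears here, because collecting noise takes a negligible share of the time.

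For intertwined channels the maximum need not separate. In case ii, write $\pi$ for the input distribution. Then

$$
\sum_{x,x'}\pi_x\pi_{x'}\,d(x,x')=2\Delta(p)\,\big[\pi_{00}(1-\pi_{00})+\pi_{01}\pi_{10}\big].
$$

The bracket is at most $\pi_{00}(1-\pi_{00})+(1-\pi_{00})^2/4\le1/3$, with equality for the uniform distribution on $\{00,01,10\}$. Hence $L=\frac23\Delta(p)$.

Independent inputs with $\Pr\{X_i=0\}=a_i$ give only $2\Delta(p)\,a_1a_2(2-a_1-a_2)\le\frac{16}{27}\Delta(p)$. Thus the maximum in (2) must range over dependent inputs. The scheme realizes them through the word that the two terminals share during the confirmation phase.
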